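# Budget-Balanced Elicitation of Probabilities Without Arbitrage from Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to pay forecasters who may collude. Freeman, Pennock, Peters, and Waggoner (2020) gave a strictly proper mechanism that is arbitrage free when reports are bounded away from 0 and 1. Neyman and Roughgarden (2022) removed the restriction on reports. In both cases the total payment depends on the reports, and Freeman et al. proposed budget balance as a route to an impossibility theorem. We show that strict properness, arbitrage freeness, and exact budget balance are compatible, for unrestricted reports, any number $n\ge2$ of agents, and any finite number of outcomes. For a binary event and payments in $[-1,1]$, a misreport of size $\delta$ can be made to cost $\delta^{3+\eta}/\mathrm{poly}(n)$, for any fixed $\eta>0$. For binary events and misreports above a fixed size, we also improve the penalty of Neyman and Roughgarden from order $1/n^2$ to order $1/n$, provided that the principal or one designated agent covers the total. Finally, for each fixed $n$ we construct a strictly proper *scoring rule* that is arbitrage free. All of our mechanisms are deterministic, depend on $n$, and are discontinuous in the reports.

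## 1 Introduction

A hospital asks two forecasters how likely it is to run out of beds next month. It offers each of them Brier's (1950) payment of $1-(x-\hat p)^2$ dollars, where $\hat p$ is the reported probability and $x\in\{0,1\}$ records what happens. This scoring rule is *strictly proper*: a forecaster acting alone does best, in expectation, only by being honest. But suppose the two beliefs are $0.1$ and $0.7$. Honest reports earn a total of 1.10 if the beds run out and 1.50 if they do not. Two reports of $0.4$ earn 1.28 and 1.68. The pair gains in either case, and the hospital never learns that they disagreed.

French (1985) noticed such riskless gains, and Chun and Shachter (2011) named them *arbitrage*. Chun and Shachter found arbitrage in scoring rules, in market scoring rules (Hanson 2003), and in the budget-balanced mechanisms of Kilgour and Gerchak (2004) and Lambert et al. (2008). They asked whether any strictly proper mechanism avoids it.

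The main theorem of Freeman et al. (2020) gives such a mechanism for reports in $(\epsilon,1-\epsilon)$. Its payments are exponentially large, and the authors asked for stronger incentives at a reasonable cost. They also suggested that an impossibility result might be obtained by requiring *budget balance*, meaning that the total payment is fixed in advance. Neyman and Roughgarden (2022) then found a strictly proper, arbitrage-free mechanism for unrestricted reports, with polynomially bounded payments. It is not budget balanced for three or more agents. Edwards (2024) proposed zero-sum mechanisms that arrange the agents in random pairs or a random ring. These rely on hidden randomness: with four or more agents, each fixed arrangement admits arbitrage, since two agents who are not linked can average their reports. To our knowledge, the question of budget balance has remained open.

We settle it, and we strengthen the known incentives.

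First, in Section 3, we construct a strictly proper, arbitrage-free, and budget-balanced mechanism for every $n\ge 2$, with unrestricted reports and payments in $[-1,1]$. For a binary event and any fixed $\eta>0$, a misreport of size $\delta$ costs at least $\delta^{3+\eta}/\mathrm{poly}(n)$. The bound remains polynomial for any fixed number of outcomes. Two agents have special roles, so the mechanism is not anonymous.

Second, in Section 4, we consider a binary event and misreports above a size fixed by the designer. The mechanism of Neyman and Roughgarden, scaled to $[-1,1]$, penalizes them by $O(1/n^2)$. We achieve $\Omega(1/n)$ with the same range of payments. Budget balance can be added if one agent is allowed payments of order $n$.

Third, in Section 5, we show that for each fixed $n$ there is a strictly proper scoring rule that is arbitrage free, even for real-valued outcomes. The theorem of Chun and Shachter is often quoted as excluding this, but their proof assumes a continuously differentiable expected score. Our rule yields a second budget-balanced mechanism, which is anonymous. Its incentives are weak, and for binary events we prove matching bounds showing that this is unavoidable for scoring rules.

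Our constructions use several earlier ideas. The building block in Section 3 is a minor variant of the rule of Neyman and Roughgarden. Letting an excluded agent absorb the payments of the others is a known device in mechanism design (e.g., Faltings 2005). Freeman et al. (2020, Theorem 6) preserve arbitrage freeness by adding a small multiple of one rule to a discrete rule, and we iterate this step over infinitely many scales.

## 2 Preliminaries

Unless stated otherwise, $X\in\{0,1\}$ is a binary event. We write $\sigma=2x-1$ for the sign of outcome $x$. Each agent $i\in N=\{1,\dots,n\}$ has a belief $p_i\in[0,1]$ that $X=1$ and submits a report $\hat p_i\in[0,1]$. A *contract function* $\Pi$ pays agent $i$ the amount $\Pi_i(\hat{\mathbf p},x)$. A *scoring rule* $s$ defines the contract function $\Pi_i=s(\hat p_i,x)$. For $C\subseteq N$, let $\Pi_C=\sum_{i\in C}\Pi_i$.

The *loss* from reporting $\hat p_i$ with belief $p_i$ is
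$$\mathbb E_{X\sim p_i}\big[\Pi_i((p_i,\hat{\mathbf p}_{-i}),X)-\Pi_i((\hat p_i,\hat{\mathbf p}_{-i}),X)\big].$$
We call $\Pi$ *weakly proper* if the loss is never negative, and *strictly proper* if it is positive whenever $\hat p_i\ne p_i$. For $\delta\in(0,1]$, the *penalty* $\operatorname{pen}_\Pi(\delta)$ is the infimum of the loss over all $i$, all $\hat{\mathbf p}_{-i}$, and all $p_i,\hat p_i$ with $|p_i-\hat p_i|\ge\delta$.

We call $\Pi$ *budget balanced* if $\Pi_N$ is constant. Our budget-balanced mechanisms have $\Pi_N=0$. Their payments are bounded, so adding a constant makes them nonnegative without affecting incentives.

A *deviation* by a coalition $C$ is a pair of report vectors $\mathbf q,\mathbf q'$ that agree outside $C$. For any function $f$ of the reports, we write $\Delta f=f(\mathbf q')-f(\mathbf q)$. As in Freeman et al. (2020), $\Pi$ *admits arbitrage* if some deviation has $\Delta\Pi_C(x)\ge0$ for all $x$, strictly for some $x$. Otherwise $\Pi$ is *arbitrage free*.

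Call a function of the outcome *two-sided* if it is identically zero or takes both a positive and a negative value. Deviations can be reversed, so $\Pi$ is arbitrage free exactly when every $\Delta\Pi_C$ is two-sided. Strict properness excludes arbitrage by a single agent, and budget balance excludes it for $C=N$. When both hold, we need only check coalitions with $2\le|C|\le n-1$.

These definitions extend to larger outcome spaces, where beliefs and reports are distributions. For finitely many outcomes we measure misreports in the maximum norm.

**The Neyman–Roughgarden rule.** Our benchmark is the following result, stated for binary events.

**Theorem 1** (Neyman and Roughgarden 2022). *Let $Q(p,x)=1-2(x-p)^2$, and let $\bar p_{-i}$ be the mean report of the agents other than $i$. If $\alpha<0$ or $\alpha\ge4(n-1)^2$, then*
$$\Pi_i=Q(\hat p_i,x)-(n-1)^2Q(\bar p_{-i},x)+\alpha\big(x\bar p_{-i}+(1-x)(1-\bar p_{-i})\big)$$
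*is strictly proper and arbitrage free.*

This rule has penalty $2\delta^2$. As a function $f$ of $\bar p_{-i}$, the payment satisfies $f(0)-2f(\frac12)+f(1)=(n-1)^2$, so its range has length at least $(n-1)^2/2$. After rescaling to payments in $[-1,1]$, the penalty is therefore at most
$$8\delta^2/(n-1)^2 \tag{1}$$
for every choice of $\alpha$.

## 3 A Budget-Balanced Arbitrage-Free Rule

In this section we prove our main result. We begin with a rule in which one agent $b$, the *bank*, pays all the others. For $\mathbf z\in[0,1]^n$, let $S^b=\sum_{j\ne b}z_j$ and define
$$L^b_i(\mathbf z,x)=2xz_i-z_i^2+(S^b-z_i)^2+3n\sigma(S^b-z_i)\quad(i\ne b),\qquad L^b_b=-\sum_{i\ne b}L^b_i .$$
As in Theorem 1, the terms in $z_i^2$ cancel. The rule ignores the bank's report, so we let two agents take turns as the bank, on finer and finer grids.

Fix $n\ge2$ and $\eta\in(0,1]$, and put
$$B=\big\lceil(20n^2)^{1/\eta}\big\rceil,\qquad \varepsilon=\frac1{20n^2B}.$$
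For each *level* $\ell\ge1$, let $[p]_\ell$ be the multiple of $B^{-\ell}$ nearest to $p$, with ties rounded down. Vectors are rounded coordinatewise. Let $b_\ell=1$ for odd $\ell$ and $b_\ell=2$ for even $\ell$. Our contract function is
$$R^\eta_i(\hat{\mathbf p},x)=\frac1{8n^3}\sum_{\ell\ge1}\varepsilon^{\ell-1}L_i^{b_\ell}([\hat{\mathbf p}]_\ell,x).$$
We first check its payments and incentives.

**Lemma 2.** *$R^\eta$ is budget balanced, has payments in $[-1,1]$, and satisfies $\operatorname{pen}_{R^\eta}(\delta)\ge\delta^{3+\eta}/(1280\,n^5B)$ for all $\delta\in(0,1]$.*

*Proof.* The payments of each level sum to zero. For $i\ne b$ we have $|L^b_i|\le1+(n-2)^2+3n(n-2)\le4n^2$, and hence $|L^b_b|\le4n^3$. Since $\varepsilon<\frac12$, the series converges absolutely and $|R_i^\eta|\le1$.

Consider an agent $i$ with belief $p$ and report $\hat p$, where $|p-\hat p|\ge\delta$. At a level where $i$ is the bank, its payment does not depend on $\hat p$. At any other level $\ell$, its expected payment is $-(p-[\hat p]_\ell)^2$ plus terms independent of $\hat p$. The unweighted loss at that level is thus
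$$(p-[\hat p]_\ell)^2-(p-[p]_\ell)^2\ge0 .$$
If $h=B^{-\ell}\le\delta/2$, this is at least $(\delta-h/2)^2-h^2/4\ge\delta^2/2$.

Let $\ell$ be the first level with $B^{-\ell}\le\delta/2$, so that $B^{-(\ell-1)}>\delta/2$. The choice of $B$ gives $\varepsilon\ge B^{-(1+\eta)}$, and hence $\varepsilon^{\ell-1}\ge(\delta/2)^{1+\eta}\ge\delta^{1+\eta}/4$. At one of the levels $\ell$ and $\ell+1$, agent $i$ is not the bank. Its total loss is therefore at least
$$\frac{\varepsilon^{\ell}}{8n^3}\cdot\frac{\delta^2}2\ \ge\ \frac{\varepsilon\,\delta^{3+\eta}}{64n^3}\ =\ \frac{\delta^{3+\eta}}{1280\,n^5B}.\qquad\square$$

The idea behind arbitrage freeness is as follows. A coalition affects its payment at a level only through the sum $S^b$, and changing this sum loses money in one outcome. Rounding makes every nonzero change in the sum at least one grid step. The first level that changes then outweighs all later levels. The next lemma treats a single level, including coalitions that contain the bank.

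**Lemma 3.** *Consider a deviation by $C$ under $L^b$, where $2\le|C|\le n-1$. Let $c=|C|-1$ if $b\notin C$, and $c=-(n-|C|)$ if $b\in C$. For each outcome $x$ there is $\rho_x\in[1,5]$ such that*
$$\Delta L^b_C(x)=\sigma\,c\,n\,\rho_x\,\Delta S^b .$$

*Proof.* Write $S=S^b$ and $k=|C|$. For $i\ne b$,
$$L_i^b=S^2-2Sz_i+2xz_i+3n\sigma(S-z_i).\tag{2}$$

*Case 1: $b\notin C$.* The sum $W=\sum_{j\notin C\cup\{b\}}z_j$ is fixed, and $\sum_{i\in C}z_i=S-W$. Summing (2) over $C$ gives $L^b_C=f(S)$, where
$$f(S)=kS^2-2S(S-W)+2x(S-W)+3n\sigma\big((k-1)S+W\big).$$
Differentiating,
$$f'(S)=3n\sigma(k-1)+\big[2(k-2)S+2W+2x\big].$$
For $S,W\in[0,n-1]$, the bracket lies between $0$ and $2(k-1)(n-1)+2\le2n(k-1)$. Hence $\sigma f'(S)/(cn)\in[1,5]$, and the mean value theorem gives the claim.

*Case 2: $b\in C$.* Now $L^b_C=-\sum_{i\notin C}L^b_i$. Each $z_i$ with $i\notin C$ is fixed, so (2) makes $L^b_i$ a function of $S$ with derivative $3n\sigma+2(S-z_i)$. We have $S-z_i\in[0,n]$ before and after the deviation, and so also in between. Thus $\sigma$ times this derivative lies in $[n,5n]$. Summing over the $n-k$ outsiders and applying the mean value theorem gives the claim. $\square$

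**Theorem 4.** *For every $n\ge2$ and $\eta\in(0,1]$, the contract function $R^\eta$ is strictly proper, budget balanced, and arbitrage free on all of $[0,1]^n$. Its payments lie in $[-1,1]$, and*
$$\operatorname{pen}_{R^\eta}(\delta)\ \ge\ \frac{\delta^{3+\eta}}{1280\,n^5\lceil(20n^2)^{1/\eta}\rceil}\qquad\text{for all }\delta\in(0,1].$$
*In particular, $\operatorname{pen}_{R^1}(\delta)\ge\delta^4/(25600\,n^7)$.*

*Proof.* By Lemma 2, it remains to consider a deviation by a coalition $C$ with $2\le|C|\le n-1$. For $b\in\{1,2\}$ and $\ell\ge1$, let
$$U^b=\Delta\sum_{j\ne b}\hat p_j,\qquad D_\ell=\Delta\sum_{j\ne b_\ell}[\hat p_j]_\ell .$$
Then $D_\ell$ is an integer multiple of $B^{-\ell}$. Rounding moves each report by at most $B^{-\ell}/2$, so
$$|D_\ell-U^{b_\ell}|\le(n-1)B^{-\ell}.\tag{3}$$
If every $D_\ell$ is zero, then $\Delta R^\eta_C=0$ by Lemma 3. Otherwise, let $\ell$ be the first level with $D_\ell\ne0$. Then $|D_\ell|\ge B^{-\ell}$.

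We claim that $|U^b|\le nB|D_\ell|$ for both banks. For $b=b_\ell$, inequality (3) gives $|U^b|\le n|D_\ell|$. For the other bank we have $|U^b|\le(n-1)B^{-(\ell-1)}$. This is trivial if $\ell=1$, and follows from (3) and $D_{\ell-1}=0$ if $\ell\ge2$. The claim follows. Applying (3) once more,
$$|D_j|\le nB|D_\ell|+nB^{-j}\le2nB|D_\ell|\qquad\text{for all }j>\ell.\tag{4}$$

Now apply Lemma 3 to each level, noting that $1\le|c|\le n$. The contribution of level $\ell$ to $8n^3\Delta R^\eta_C$ has opposite signs in the two outcomes. In each outcome its absolute value is at least $\varepsilon^{\ell-1}n|D_\ell|$. Earlier levels contribute nothing. By (4), the later levels together contribute at most
$$\sum_{j>\ell}\varepsilon^{j-1}\cdot5n^2\cdot2nB|D_\ell|=\frac{\varepsilon^{\ell-1}n|D_\ell|}{2(1-\varepsilon)}<\varepsilon^{\ell-1}n|D_\ell|$$
in absolute value. So $\Delta R^\eta_C$ is positive in one outcome and negative in the other. $\square$

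The same construction handles more outcomes, if the levels cycle through events as well as banks.

**Theorem 5.** *Fix $d\ge2$ and $\eta\in(0,1]$, and let $X\in\{1,\dots,d\}$. For every $n\ge2$ there is a strictly proper, budget-balanced, arbitrage-free contract function with payments in $[-1,1]$ and penalty at least $\delta^{2d-1+\eta}/n^{O(1)}$. The implied constant depends only on $d$ and $\eta$.*

*Proof.* A *channel* is a pair $(\omega,b)$ with $1\le\omega\le d-1$ and $b\in\{1,2\}$. Let the levels run cyclically through the $r=2(d-1)$ channels. A level with channel $(\omega,b)$ applies $L^b$ to the event $X=\omega$ and the rounded reported probabilities of $\omega$. Keep $B$ and the factor $1/(8n^3)$, and set $\varepsilon=1/(20n^2B^{r-1})$. Budget balance and the bound on payments follow as in Lemma 2.

Given a deviation with $2\le|C|\le n-1$, define $D_\ell$ as before, and define an unrounded change $U$ for each channel. If all $D_\ell$ vanish, the coalition's payment is unchanged. Otherwise let $\ell$ be the first level with $D_\ell\ne0$. Its channel has $|U|\le n|D_\ell|$.

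Every other channel either was used, with no change, at one of the previous $r-1$ levels, or has not yet been used, in which case $\ell\le r-1$. In both cases $|U|\le(n-1)B^{r-1-\ell}$. So (4) holds with $B^{r-1}$ in place of the factor $B$, and the final estimate in the proof of Theorem 4 goes through with the new $\varepsilon$. The coalition's change in payment therefore has one sign when $X=\omega$ and the other when $X\ne\omega$, where $\omega$ belongs to the channel of level $\ell$.

A misreport of size at least $\delta$ changes the probability of some $\omega\le d-1$ by at least $\delta'=\delta/(d-1)$. Let $\ell$ now be the first level with $B^{-\ell}\le\delta'/2$. One of the levels $\ell,\dots,\ell+r-1$ uses $\omega$ with a bank other than the misreporting agent. Since $\varepsilon\ge B^{-(r-1+\eta)}$, the argument of Lemma 2 gives a loss of at least
$$\varepsilon^{r-1}(\delta'/2)^{r-1+\eta}\,\delta'^2/(16n^3).$$
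The exponent of $\delta$ here is $r+1+\eta=2d-1+\eta$. $\square$

## 4 Stronger Incentives Against Misreports of a Fixed Size

We return to binary events. The penalty in Theorem 4 is polynomial, but it is smaller than the benchmark (1). A principal will often care most about misreports above some fixed size. For these we now beat the benchmark by a factor of order $n$.

The large range of the Neyman–Roughgarden rule comes from the quadratic term that cancels the gain from averaging. We avoid this term by selling bets that all have the same price. A coalition's total spending then changes only in whole steps, and a linear side bet makes each such step risky.

### 4.1 Tickets with a Common Price

Fix an integer $m\ge4$. For $1\le j\le m-1$, let $a_j=\lceil m^2/j\rceil>m$, and let $A=\sum_ja_j$. Then
$$m^2\le A\le m^2(2+\ln m).$$
There are two *tickets* for each $j$, with net payoffs $a_j\sigma-m$ and $-a_j\sigma-m$. An agent receives exactly those tickets that have positive expected payoff under its report. With $\tau_j=m/a_j$, it receives the first ticket when $2\hat p-1>\tau_j$, and the second when $2\hat p-1<-\tau_j$. Its score is
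$$g(\hat p,x)=\sigma\,a(\hat p)-m\,t(\hat p),$$
where $t(\hat p)\le m-1$ is the number of tickets held and $a(\hat p)\in[-A,A]$ is their signed total stake. In particular, $g$ is integer valued and $|g|\le2A$.

**Lemma 6.** *The rule $g$ is weakly proper, and $\operatorname{pen}_g(\delta)\ge m^2\delta^2/2$ for $\delta\ge4/m$.*

*Proof.* A truthful report makes an optimal decision on each ticket, so $g$ is weakly proper. Next, $m^2/j\le a_j<m^2/j+1$ gives
$$\frac{j-1}m\le\frac{jm}{m^2+j}<\tau_j\le\frac jm .$$
Divide $[-1,1]$ into $2m$ closed cells of length $1/m$. Each cell other than the two outermost contains the threshold $\pm\tau_j$ of its own ticket.

Suppose $|p-\hat p|\ge\delta$, and put $u=2p-1$. Consider the points between $u$ and $2\hat p-1$ whose distance from $u$ lies in $(\delta,2\delta)$. They form an open subinterval of $(-1,1)$ of length $\delta$. It contains at least $\delta m-2\ge\delta m/2$ cells, none of them outermost. The misreport makes the wrong decision on the ticket of each such cell, at a cost of at least $a_j\delta\ge m\delta$. $\square$

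### 4.2 Protecting the Tickets from Arbitrage

Let agent 1 be the bank, and let $T=\sum_{j\ne1}t(\hat p_j)$. Define
$$K_i=g(\hat p_i,x)-g(\hat p_1,x)+5A\sigma\big(T-t(\hat p_i)\big)\quad(i\ne1),\qquad K_1=-\sum_{i\ne1}K_i .$$

**Lemma 7.** *For every deviation with $2\le|C|\le n-1$, the function $\Delta K_C$ is two-sided.*

*Proof.* Let $k=|C|$.

*Case 1: $1\notin C$.* Put $a_C=\sum_{i\in C}a(\hat p_i)$, so that $|\Delta a_C|\le2Ak\le4A(k-1)$. We have
$$\Delta K_C=\sigma\big(\Delta a_C+5A(k-1)\Delta T\big)-m\,\Delta T .$$
If $\Delta T=0$, this is a multiple of $\sigma$, and so is two-sided. Otherwise $|\Delta T|\ge1$, and the coefficient of $\sigma$ has absolute value at least $A(k-1)|\Delta T|>m|\Delta T|$. Hence $\Delta K_C$ takes both signs.

*Case 2: $1\in C$.* Since $K_C=-\sum_{i\notin C}K_i$,
$$\Delta K_C=(n-k)\big(\Delta g(\hat p_1,x)-5A\sigma\,\Delta T\big).$$
If $\Delta T\ne0$, the second term determines the sign, because $|\Delta g|\le4A$. If $\Delta T=0$, only $\Delta g$ remains. Raising $\hat p_1$ changes $g$ by a possibly empty sum of terms $a_j\sigma\pm m$, each of which has the sign of $\sigma$. Lowering $\hat p_1$ does the opposite. So $\Delta g$ is two-sided. $\square$

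To obtain strict properness, we add a small multiple of the rule from Section 3:
$$F^m=\frac1{5Amn}\Big(K+\frac{R^1}{2n}\Big).$$

**Theorem 8.** *For all $n\ge2$ and $m\ge4$, the contract function $F^m$ is strictly proper, budget balanced, and arbitrage free. It satisfies $|F^m_i|\le1$ for $i\ne1$ and $|F^m_1|\le n-1$. Moreover,*
$$\operatorname{pen}_{F^m}(\delta)\ \ge\ \frac{\delta^2}{10\,n\,m\,(2+\ln m)}\qquad\text{for all }\delta\in[4/m,1].$$

*Proof.* Both summands have total payment zero. For $i\ne1$ we have $|K_i|\le4A+5Am(n-2)\le5Amn-1$. This gives the bound on $F_i^m$, and budget balance then gives the bound on $F_1^m$.

Up to terms independent of its own report, $K$ pays each agent $i\ne1$ the score $g(\hat p_i,x)$, and pays agent 1 the score $(n-1)g(\hat p_1,x)$. So $K$ is weakly proper, and $F^m$ is strictly proper by Theorem 4. For $\delta\ge4/m$, Lemma 6 gives a penalty of at least $m^2\delta^2/(10Amn)$. The stated bound follows from $A\le m^2(2+\ln m)$.

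Finally, consider a deviation with $2\le|C|\le n-1$. If $\Delta K_C$ is identically zero, then $\Delta F^m_C$ is two-sided by Theorem 4. Otherwise, by Lemma 7 and integrality, $\Delta K_C\ge1$ in one outcome and $\Delta K_C\le-1$ in the other. Since $|\Delta R^1_C|/(2n)\le(n-1)/n<1$, the function $\Delta F^m_C$ has the same signs. $\square$

For a direct comparison with (1), suppose that budget balance is not required. The principal can run $F^m$ with $n+1$ seats and occupy the bank's seat with a fixed report. The resulting contract function for $n$ agents is strictly proper and arbitrage free, and all its payments lie in $[-1,1]$. For fixed $m$ and $\delta\ge4/m$, its penalty is $\Omega(\delta^2/n)$, whereas (1) is $O(\delta^2/n^2)$.

## 5 Strictly Proper Arbitrage-Free Scoring Rules

The preceding mechanisms single out one or two agents. We now give an anonymous construction, starting from a rule under which each payment depends only on the agent's own report.

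### 5.1 The Construction

Let $X$ take values in a Borel set $\Omega\subseteq\mathbb R$ with at least two points. This includes every finite outcome space. Consider the events $\{X>t\}$ with $t$ rational, omitting those equal to $\emptyset$ or $\Omega$. Their probabilities determine the distribution of $X$.

Enumerate as $(E_k,\theta_k)_{k\ge1}$ all pairs consisting of such an event and a rational number in $(0,1)$. Put
$$\mu_k=\min\{\theta_k,1-\theta_k\},\qquad w_1=\tfrac12,\qquad w_{k+1}=\frac{w_k\mu_k}{2n}.$$
For a reported distribution $\hat P$, define
$$s^*(\hat P,x)=\sum_{k\ge1}w_k\,\mathbf 1[\hat P(E_k)>\theta_k]\,\big(\mathbf 1[x\in E_k]-\theta_k\big).$$
Term $k$ is a bet on $E_k$ at price $\theta_k$. Building proper scoring rules from such bets is classical (Schervish 1989). What matters here is how quickly the stakes decrease.

**Theorem 9.** *For every $n$, the scoring rule $s^*$ takes values in $[-1,1]$, is strictly proper, and is arbitrage free for $n$ agents.*

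*Proof.* Since $w_{k+1}\le w_k/4$, we have $\sum_{j\ge k}w_j\le\frac43w_k$ for every $k$. In particular $|s^*|\le1$.

Under belief $P$, bet $k$ is worth $P(E_k)-\theta_k$ per unit, so a truthful report maximizes the expectation of every term. If $\hat P\ne P$, then some $\theta_k$ lies strictly between $P(E_k)$ and $\hat P(E_k)$. That term gives a loss of $w_k|P(E_k)-\theta_k|>0$.

Now consider a deviation by $C$. Let $z_k$ be the change in the number of members who take bet $k$. It is an integer with $|z_k|\le n$, and
$$\Delta s^*_C(x)=\sum_kw_kz_k\big(\mathbf 1[x\in E_k]-\theta_k\big).$$
If all $z_k$ vanish, so does this sum. Otherwise, let $k$ be the first index with $z_k\ne0$. Term $k$ has absolute value at least $w_k\mu_k$, with one sign on $E_k$ and the other on its complement. The later terms contribute at most $\frac43nw_{k+1}=\frac23w_k\mu_k$ in absolute value. So $\Delta s_C^*$ takes both signs. $\square$

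**Example 1.** Return to the forecasters of the introduction, and let $E_1=\{X=1\}$ and $\theta_1=\frac12$. By moving from $(0.1,0.7)$ to $(0.4,0.4)$, they give up one copy of the first bet. This costs them $1/4$ when $X=1$, and all other bets together return at most $1/6$.

Theorem 9 is consistent with the earlier negative results. Chun and Shachter (2011, Theorem 1) find a profitable common report by the intermediate value theorem, which does not apply to $s^*$. Freeman et al. (2020, Theorem 4) find arbitrage in every proper scoring rule with three or more choices, but their proof selects the number of agents after the rule is given.

The other two families studied by Chun and Shachter inherit the guarantee.

**Corollary 10.** *Let $n\ge2$. The competitive scoring rule*
$$\Pi_i=s^*(\hat P_i,x)-\frac1n\sum_{j\in N}s^*(\hat P_j,x)$$
*is anonymous, strictly proper, budget balanced, and arbitrage free. It gives each truthful agent a nonnegative expected payment. The market scoring rule $\Pi_i=s^*(\hat P_i,x)-s^*(\hat P_{i-1},x)$, with fixed $\hat P_0$ and one report per agent in a fixed order, is strictly proper and arbitrage free.*

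*Proof.* In both rules, an agent receives a positive multiple of its own score plus terms independent of its report. This gives strict properness.

For the first rule, anonymity and budget balance are immediate, and $\Delta\Pi_C=(1-|C|/n)\Delta s^*_C$. The expected payment is nonnegative because a truthful agent expects its own score to be at least that of any other report.

For the second rule, $\Delta\Pi_C=\Delta s^*_{C'}$, where $C'=\{i\in C:i+1\notin C\}$. In both cases Theorem 9 shows that $\Delta\Pi_C$ is two-sided. $\square$

### 5.2 The Cost of Using a Scoring Rule

The stakes of $s^*$ decrease very quickly. We show that, in terms of $n$, this cannot be avoided. For a binary event, let $\kappa_n(\delta)$ be the supremum of $\operatorname{pen}_s(\delta)$ over all strictly proper scoring rules $s$ that take values in $[-1,1]$ and are arbitrage free for $n$ agents.

**Theorem 11.** *Let $r\ge1$ be an integer and let $\frac1{r+1}<\delta<\frac1r$. Then $\kappa_n(\delta)=\Theta(n^{-(r-1)})$, with constants depending only on $\delta$.*

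*Proof.* For the lower bound, begin the enumeration defining $s^*$ with $\theta_k=k/(r+1)$ for $k=1,\dots,r$. Then $w_r\ge\frac12(2n(r+1))^{-(r-1)}$. If $|p-\hat p|\ge\delta$, one of these thresholds lies strictly between $p$ and $\hat p$ and within $1/(r+1)$ of $\hat p$. The loss is therefore at least $w_r(\delta-\frac1{r+1})$.

The upper bound is trivial for $r=1$, so let $r\ge2$ and put $\gamma=(1-r\delta)/(r-1)\in(0,1)$. Place $r$ intervals $[u_j,v_j]$ of length $\delta$ in $[0,1]$, from left to right, with gaps of length $\gamma$. Let $s$ be any rule in the definition of $\kappa_n$.

The expectation of $s(v_j,X)-s(u_j,X)$ is an affine function of the belief. By strict properness it is negative at $u_j$ and positive at $v_j$. Hence
$$s(v_j,x)-s(u_j,x)=y_j(x-\xi_j)$$
for some $\xi_j\in(u_j,v_j)$ and $0<y_j\le4$. An agent who believes $v_j$ and reports $u_j$ loses $y_j(v_j-\xi_j)$. So $\operatorname{pen}_s(\delta)\le\min_jy_j$.

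Fix $i<j$. Suppose that $\alpha$ agents move from $u_i$ to $v_i$, while $\beta$ others move from $v_j$ to $u_j$. Their total payment changes by
$$\alpha y_i(x-\xi_i)-\beta y_j(x-\xi_j).$$
Since $\xi_j-\xi_i>\gamma$, both $\xi_i/\xi_j$ and $(1-\xi_j)/(1-\xi_i)$ are less than $1-\gamma$. The change is therefore positive in both outcomes whenever
$$1-\gamma\le\frac{\alpha y_i}{\beta y_j}\le\frac1{1-\gamma}.\tag{5}$$

Let $\lambda\ge1$ be the ratio of the larger of $y_i,y_j$ to the smaller, and let $\nu=\lceil1/\gamma\rceil$. Assign $\nu$ agents to the interval with the larger value and $\lfloor\nu\lambda\rfloor$ agents to the other. Then (5) holds, because $\lfloor\nu\lambda\rfloor/(\nu\lambda)\in[1-\gamma,1]$. This coalition has at most $2\nu\lambda$ members, so arbitrage freeness forces $\lambda>n/(2\nu)$.

This applies to every pair $i<j$. Sorting $y_1,\dots,y_r$ now gives $\min_jy_j\le4(2\nu/n)^{r-1}$. $\square$

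In particular, bounded arbitrage-free scoring rules cannot have a penalty polynomial in $\delta/n$. The guarantee of Theorem 4 requires more general contract functions.

## 6 Conclusion

A principal can fix the total payment in advance, make truthful reporting uniquely optimal, and still exclude arbitrage by every coalition. For a fixed number of outcomes, this is possible with bounded payments and polynomial incentives. It is also possible anonymously, with weaker incentives. As in earlier work on arbitrage freeness, these guarantees concern deterministic joint misreports that gain in every outcome. They do not cover coalitions that accept risk.

Several questions remain. Our mechanisms are discontinuous, and we leave open whether a continuous one can have all three properties for every $n$. We have not shown that the exponent $3+\eta$ in Theorem 4 or the order $1/n$ in Theorem 8 is optimal. It would also be valuable to combine the anonymity of Corollary 10 with the polynomial incentives of Theorem 4.
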